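# Rounded or functionally related covariates can make enriched Dirichlet process mixtures inconsistent for causal mediation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enriched Dirichlet process mixtures (EDPMs) are used in causal mediation analysis because their nested clusters are meant to protect the outcome and mediator models from the covariates. We show that this protection fails when covariates that are given Gaussian kernels take finitely many values, or lie on a lower-dimensional set in general position. We study the untruncated EDPM with a binary outcome and a fixed base measure of the usual form. For finitely supported covariates we identify the limit: the posterior minimizes Kullback–Leibler divergence plus a Rényi entropy penalty that does not vanish with the sample size. It can therefore be consistent only at limits of equally weighted mixtures of boundedly many kernels. For every covariate law in our class we construct a fixed, smooth randomized trial in which the effect is entirely indirect, while the posterior finds it almost entirely direct. The one-step corrected posterior then violates the Bernstein–von Mises theorem, and it is inconsistent if its correction is clipped. Reversing the nesting restores consistency for the same covariate laws, whenever the conditional density is continuous and positive and satisfies moment conditions.

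## 1 Introduction

The natural direct effect (NDE) and natural indirect effect (NIE) describe how much of the effect of a treatment $Z$ on an outcome $Y$ passes through a mediator $M$. If treatment changes a variable $V$ that confounds $M$ and $Y$, identification requires an assumption about the two potential values of $V$ (Hong et al., 2023). Bae et al. (2024) link these values by a Gaussian copula and fit an enriched Dirichlet process mixture (EDPM) to all the variables, including the baseline covariates $C$. Zhang and Daniels (2026) add the one-step posterior correction of Yiu et al. (2025). Their Bernstein–von Mises (BvM) theorem requires the EDPM posterior to concentrate at the true conditional law given $C$.

A joint mixture has to fit the covariates too, and their likelihood can dominate the clustering. Wade et al. (2014) identified this problem and proposed the enriched Dirichlet process of Wade et al. (2011) as a remedy. This is the main reason for its use in causal inference (Roy et al., 2018; Bhandari et al., 2026). The supporting consistency theorems assume that the variables given Gaussian kernels have a joint density (Hannah et al., 2011; Wade et al., 2014). Baseline covariates often have none. Age is recorded in whole years, and body mass index is a function of height and weight. Neither feature affects identification, so it is natural to hope that neither affects the analysis.

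We show that both do. Our results concern the untruncated model of Section 2.2, with a binary outcome, under Assumptions 1 and 2 below. The data distribution and its dimension stay fixed as $n$ grows, and the concentration parameters may have any proper priors.

1. The effective number of regressions used at a typical covariate value stays bounded. As a result, the posterior is inconsistent for every conditional law whose mediator has a bounded density on a bounded interval (Theorem 3.1).
2. For finitely supported covariates we find the exact criterion that the posterior minimizes. One rounded covariate rules out consistency except at limits of equally weighted mixtures of boundedly many kernels (Theorem 3.2).
3. There are smooth randomized trials in which the posterior reverses the roles of the direct and indirect effects, and the one-step posterior violates the BvM theorem (Theorem 4.1).
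4. Placing the covariate clusters in the outer layer restores consistency of the conditional law and of both effects, provided the conditional density is continuous and positive (Theorem 5.1).

The mechanism is as follows. Covariate kernels gain likelihood by shrinking onto the support of $C$. Under an inverse-gamma prior, each kernel of width $\sigma$ costs a multiple of $\sigma^{-2}$ in log prior mass, and the posterior shrinks the kernels until the total cost is of order $n$. In the usual nesting, every additional regression needs its own copy of these kernels. Its cost is then of the same order as its gain in log likelihood, at every sample size.

Bayesian nonparametric inconsistency has a long history (Diaconis and Freedman, 1986; see Linero, 2026, for a recent example). For mixtures, Miller and Harrison (2014) prove inconsistency for the number of components, and Chandra et al. (2023) show that the partition degenerates as the dimension grows. Our failure concerns identified causal effects in fixed dimension. Berenfeld et al. (2022) design mixture priors for densities near a manifold, and point out that the conjugate base measure is poorly suited to that task. Norets and Pati (2017) obtain adaptive rates by modeling the conditional density directly. To our knowledge, the limit found here and the role of the nesting order are new.

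Section 2 gives the setting. Sections 3–5 state the results, and Section 6 discusses their scope. The proofs are in the supplementary material.

## 2 Causal Estimands and Modeling Framework

### 2.1 Causal estimands

We observe $n$ independent, complete copies of $O=(W,C)\sim P_0$. Here $W=(Y,M,V,Z)$, with $Y,Z\in\{0,1\}$ and $M,V\in\mathbb R$, and $C\in\mathbb R^p$ has law $\nu$. The conditional density of $W$, with respect to counting and Lebesgue measure, is $q_0(w\mid c)$. We write $\|\cdot\|$ for the $L_1$ norm in $w$ and $\mathbb P_n$ for the empirical measure. The standard normal density and distribution function are $\phi$ and $\Phi$.

We use the identification formula of Bae et al. (2024), with a fixed copula correlation $\rho\in(-1,1)$. For a density $q$ of $W$, let $F_z$ be the distribution function of $V$ given $Z=z$, and put
$$r(m,v)=q(Y=1\mid m,v,Z=1),\qquad \bar r=q(Y=1\mid Z=1).$$
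Draw $(V_1,V_0)$ with margins $F_1,F_0$ and Gaussian copula density $c_\rho$. Then draw $M^*$ from $q(m\mid V=V_0,Z=0)$, and set $\Lambda=r(M^*,V_1)-\bar r$. Define
$$\mathrm{NIE}(q)=-\mathbb E\Lambda,\qquad \mathrm{NDE}(q)=\bar r-q(Y=1\mid Z=0)-\mathrm{NIE}(q).\tag{1}$$
Taking $q=q_0(\cdot\mid c)$ gives the conditional effects. Their $\nu$-averages are the marginal effects, and $\chi_0$ denotes the marginal NIE.

### 2.2 A Bayesian nonparametric model for the observed data

We use the kernels of Zhang and Daniels (2026) for a binary outcome:
$$k_\xi(w\mid c)=\Phi\{(2y-1)x_y^\top\beta^y\}\,\mathcal N(m;x_m^\top\beta^m,\sigma_m^2)\,\mathcal N(v;x_v^\top\beta^v,\sigma_v^2)\,\mathrm{Bern}(z;\beta^z),$$
$$f_\zeta(c)=\prod_{l=1}^p\mathcal N(c_l;\mu_l,\sigma_l^2).$$
The regressors are $x_v=(1,z,c)$, $x_m=(1,v,z,c)$ and $x_y=(1,m,v,z,c)$. The parameters are $\zeta=(\mu_l,\sigma_l)_{l\le p}$ and $\xi=(\theta,\psi)$, where $\theta=(\beta^y,\beta^m,\sigma_m)$ and $\psi=(\beta^v,\sigma_v,\beta^z)$. The unqualified word *kernel* refers to $k_\xi$.

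The base measure is fixed and independent across factors. Regression coefficients are nondegenerate Gaussian, with or without conjugate scaling. Variances are inverse gamma, and $\beta^z$ is beta. For the covariates, $\sigma_l^{-2}\sim\mathrm{Gamma}(a_0,b_0)$ with rate $b_0$, and $\mu_l\mid\sigma_l\sim\mathcal N(\mu_0,\sigma_l^2/n_0)$.

The mixing measure $G$ has an outer Dirichlet process, each atom of which carries an inner Dirichlet process. We compare two orders.

* In the **standard order**, used by Zhang and Daniels (2026), $\theta$ is outer and $(\psi,\zeta)$ is inner.
* In the **reversed order**, $\zeta$ is outer and $(\theta,\psi)$ is inner.

The outer and inner concentration parameters are fixed or have independent proper priors on $(0,\infty)$. The inner ones may be common to all outer clusters, or independent and identically distributed.

In either order, the fitted covariate density and conditional density are
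$$f_G(c)=\sum_j\omega_jf_{\zeta_j}(c),\qquad q_G(w\mid c)=\sum_j\pi_j(c)h_j(w\mid c),\qquad \pi_j(c)=\frac{\omega_jf_{\zeta_j}(c)}{f_G(c)}.\tag{2}$$
A priori, the *covariate atoms* $\zeta_j$ are independent draws from the base measure, independent of the weights. The local model $h_j$ is one kernel in the standard order and a Dirichlet process mixture of kernels in the reversed order.

A statement holds *with high posterior probability* (whp) if its posterior probability tends to one in $P_0$-probability.

### 2.3 Assumptions on the data distribution

**Assumption 1 (Low-dimensional covariates).** There are $0\le d<p$ and $A_0<\infty$ such that:

(i) for every $0<h\le1$, the support of $\nu$ is covered by at most $A_0h^{-d}$ cubes of side $h$;

(ii) $\nu(Q)\le A_0\,\mathrm{vol}(Q)^{d/p}$ for every axis-parallel box $Q$.

Every finitely supported law satisfies this with $d=0$, including that of a single rounded, bounded covariate. The pair $(U,U^2)$ satisfies it with $d=1$ if $U$ has a bounded density on $[1,2]$. Height, weight and body mass index satisfy it with $d=2$ if the first two have a bounded density on a compact subset of $(0,\infty)^2$. In the last two examples, (ii) holds because any $d$ of the coordinates have a bounded joint density. Throughout,
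$$s=\frac{d+2}{p+2}\in(0,1),\qquad \kappa=\frac{1-s}{s}=\frac{p-d}{d+2}.$$

**Assumption 2 (Moments).** $P_0|W|^2<\infty$ and $P_0|\log q_0(W\mid C)|<\infty$.

This makes $\Delta=\inf_\xi P_0\log(q_0/k_\xi)$, the divergence from the best single kernel, finite.

## 3 The Limit of the EDPM Posterior

Let $\tau_L(G,c)$ be the total weight left after the $L$ largest of the $\pi_j(c)$ are removed.

**Theorem 3.1 (Bounded local complexity).** *Consider the standard order under Assumptions 1 and 2.*

*(a) There is $H<\infty$, depending only on $\nu$ and the prior, such that for every $L\ge2$, whp*
$$\int\tau_L(G,c)\,d\nu(c)\le\frac{H+\Delta}{\kappa\log L}.$$

*(b) Suppose that, for some $B$ and all $c$, the true density of $M$ given $C=c$ is at most $B$ and vanishes outside $[-B,B]$. Then there is $\delta>0$ such that $\int\|q_G(\cdot\mid c)-q_0(\cdot\mid c)\|\,d\nu\ge\delta$ whp.*

The bound in (a) does not involve $n$, so more data do not lead to a richer conditional model.

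For finitely supported covariates the limit can be described exactly. For a finite mixture with weights $\pi_j$ and parameters $\xi_j$, define
$$\mathcal R_c(\pi,\xi)=\mathrm{KL}\Big(q_0(\cdot\mid c)\,\Big\|\,\sum_j\pi_jk_{\xi_j}(\cdot\mid c)\Big)+\Big(1+\frac p2\Big)\log\sum_j\pi_j^{2/(p+2)}.\tag{3}$$
The second term is $p/2$ times the Rényi entropy of order $2/(p+2)$ of the weights. Let $\Delta_c=\inf_\xi\mathrm{KL}\{q_0(\cdot\mid c)\,\|\,k_\xi(\cdot\mid c)\}$.

**Theorem 3.2 (Exact limit).** *Consider the standard order under Assumption 2. Let $\nu$ have finite support, and let $c$ be a support point.*

*(a) For every $\eta>0$, whp $q_G(\cdot\mid c)$ is within $L_1$ distance $\eta$ of a finite mixture with $\mathcal R_c\le\inf\mathcal R_c+\eta$.*

*(b) There is $\delta>0$ such that $\|q_G(\cdot\mid c)-q_0(\cdot\mid c)\|\ge\delta$ whp, unless $q_0(\cdot\mid c)$ is an $L_1$ limit of equally weighted mixtures of $L$ kernels, for some integer $L\le e^{2\Delta_c/p}$.*

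In particular, if $\Delta_c<(p/2)\log2$, consistency requires the truth to lie in the closure of the parametric family $\{k_\xi\}$. Departures from the parametric model of this size are never estimated consistently.

**Remark 3.1.** The proofs of Theorems 3.1(a) and 3.2 use the form of $k_\xi$ only through the regularity properties in Section A.1. They remain valid if further binary or continuous covariates are appended to $W$, with their usual product kernels in the inner layer and with Assumption 2 imposed on the enlarged $W$. It is therefore enough that some of the covariates satisfy Assumption 1.

## 4 Natural Effects and the One-Step Posterior Correction

### 4.1 Efficient influence function

In the notation of Section 2.1, let $R(m,v)$ be the density of $(M^*,V_1)$ divided by $q(m,v\mid Z=1)$. With $U_z=F_z(V_z)$, put
$$J_z(v)=\mathbb E\Big[\Lambda\,\frac{\partial\log c_\rho}{\partial u_z}(U_1,U_0)\,\{1(v\le V_z)-U_z\}\Big].$$
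Differentiating (1) in the outcome regression, in $F_1$, and in the law of $(M,V)$ given $Z=0$ yields the influence function of $\mathrm{NIE}(q)$:
$$\begin{aligned}D(q;w)={}&\frac{z}{q(Z=1)}\Big[y-\bar r-R(m,v)\{y-r(m,v)\}-\mathbb E(\Lambda\mid V_1=v)+\mathbb E\Lambda-J_1(v)\Big]\\&-\frac{1-z}{q(Z=0)}\Big[\mathbb E(\Lambda\mid M^*=m,V_0=v)-\mathbb E\Lambda+J_0(v)\Big].\end{aligned}\tag{4}$$
For a posterior draw $G$ and independent $\mathrm{Dirichlet}(1,\dots,1)$ weights $B_i$, define
$$\tilde\chi_a=\sum_{i=1}^nB_i\Big(\mathrm{NIE}\{q_G(\cdot\mid C_i)\}+\big[D\{q_G(\cdot\mid C_i);W_i\}\big]_a\Big),$$
where $[\cdot]_a$ clips to $[-a,a]$. Thus $\tilde\chi_\infty$ is the one-step posterior of Yiu et al. (2025). At the other extreme, $\tilde\chi_0$ is g-computation with the Bayesian bootstrap for the covariates.

### 4.2 Failure of the Bernstein–von Mises theorem

For $\lambda\ge1$, let $W$ be independent of $C\sim\nu$, with
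$$\begin{gathered}Z\sim\mathrm{Bern}(1/2),\qquad V\mid Z\sim\mathcal N(Z,1),\\ q_0(m\mid v,z)=\phi(m)\{1+\tfrac12(2z-1)\sin\lambda m\},\qquad q_0(Y=1\mid m,v,z)=\tfrac12+\tfrac14\sin\lambda m.\end{gathered}\tag{5}$$
This trial is randomized, has analytic conditional densities, and has mediator density ratios in $[1/3,3]$. It is generated by taking $(V_1,V_0)$ Gaussian with correlation $\rho$ and using independent noise for the mediator and outcome. The identification assumptions then hold, and for every $\rho$,
$$\mathrm{NDE}=0,\qquad \chi_0=\tfrac18(1-e^{-2\lambda^2})>\tfrac1{10}.$$

**Theorem 4.1.** *Consider the standard order under Assumption 1. For every $\eta>0$ and $0<A<\infty$ there is $\lambda_0$ such that, for each fixed $\lambda\ge\lambda_0$, the following hold under (5).*

*(a) Whp, $\int|\mathrm{NIE}\{q_G(\cdot\mid c)\}|\,d\nu\le\eta$ and $\int|\mathrm{NDE}\{q_G(\cdot\mid c)\}-\tfrac18|\,d\nu\le\eta$.*

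*(b) Whp, $|\tilde\chi_a|\le\eta$ for all $0\le a\le A$.*

*(c) $\limsup_n\mathbb E_{P_0}\Pi\big(|\tilde\chi_\infty-\chi_0|\le A/\sqrt n\mid O_{1:n}\big)\le\eta$.*

*In particular, for all large $\lambda$ the one-step posterior does not satisfy the semiparametric BvM theorem.*

For $\eta<1/10$, part (b) implies that equal-tailed credible intervals from the uncorrected or clipped posterior have coverage tending to zero.

**Remark 4.1.** The correction used by Zhang and Daniels (2026) differs from (4). It has no $R$ or $J_z$ terms, and it imputes $V_0$ for treated subjects. Apart from the propensity factors, it is a signed sum of $r-\bar r$ and conditional expectations of $\Lambda$. The proof of Lemma F.1 treats such terms one at a time, so Theorem 4.1 covers that correction too.

**Remark 4.2.** Exact rounding or exact functional dependence is not essential. Add independent noise of size at most $n^{-1/(d+2)}$ to $C$. Assumption 1(ii) is preserved, and (i) is used only at this scale. Theorem 4.1 therefore holds, with the same proof, along sequences of covariate laws that have smooth densities.

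## 5 Consistency under the Reversed Order

**Assumption 3 (Continuity and positivity).** There is a closed, possibly unbounded, rectangle such that $q_0(w\mid c)=0$ when $(m,v)$ lies outside it. For $(m,v)$ in the rectangle and $c$ in the support of $\nu$, $q_0$ is positive and jointly continuous.

**Theorem 5.1.** *Consider the reversed order under Assumptions 1–3. For every $\eta>0$, whp*
$$\int\|q_G(\cdot\mid c)-q_0(\cdot\mid c)\|\,d\nu(c)\le\eta.$$
*Moreover, whp the fitted conditional NIE and NDE are within $\eta$ of the true ones in $L_1(\nu)$, and $|\tilde\chi_0-\chi_0|\le\eta$.*

This applies to (5) for every $\lambda$. The kernels and base measure are unchanged, and the prior uses no knowledge of $d$ or of the support of $\nu$.

## 6 Discussion

In the standard order, many covariate clusters can share one regression. Under Assumption 1 the covariate clusters are the expensive part of the model, and what is needed is for many regressions to share one covariate cluster. The one-step correction does not compensate for this. In the example, it is evaluated near a fitted model at which the influence function of the NIE vanishes.

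Our results have several limitations. They concern the exact, untruncated posterior, with fixed base-measure hyperparameters and a binary outcome. The frequency $\lambda_0$ is not explicit. For the unclipped correction we prove failure of the BvM theorem, but not inconsistency. We do not treat the uncorrected estimator that averages over $f_G$, although the corrected posterior does not depend on that choice. Finally, Theorem 5.1 gives consistency only. Contraction rates and a BvM theorem for the reversed order remain open.

# Supplementary material

## A Posterior Concentration

This section applies to both orders, under Assumptions 1 and 2. The letter $K$ denotes constants that do not depend on $n$. Define the marginal likelihoods
$$\mathcal Z_n=\int\prod_if_G(C_i)q_G(W_i\mid C_i)\,d\Pi,\qquad \mathcal Z_n^C=\int\prod_if_G(C_i)\,d\Pi.$$
We call $\Pi(\cdot\mid C_{1:n})$ the *covariate posterior*. The full posterior has density $\prod_iq_G(W_i\mid C_i)\,\mathcal Z_n^C/\mathcal Z_n$ with respect to it. Hence, for every $\eta>0$, whp
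$$\mathbb P_n\log q_G\ge n^{-1}\log(\mathcal Z_n/\mathcal Z_n^C)-\eta.\tag{6}$$

Allocate the subjects independently to atoms of $G$. A given partition into $N$ blocks of sizes $n_a$ is the partition by covariate atoms with prior probability at least
$$n^{-KN}\prod_an_a!\big/n!.\tag{7}$$
This follows from Ewens' formula $\alpha^N\prod_a(n_a-1)!\,\Gamma(\alpha)/\Gamma(\alpha+n)$, with the concentrations restricted to a compact set of positive prior mass. In the standard order we first place all subjects in one outer cluster, which has probability at least $n^{-K}$.

### A.1 Cells

Represent each Gaussian factor by the coordinates $(1/\sigma,\log\sigma,\beta/\sigma)$, where $\beta$ denotes its mean coefficients. Represent the Bernoulli factor by $(\log\beta^z,\log(1-\beta^z))$ and the probit factor by $\beta^y$. Collect these coordinates in $u$.

Under the base measure, which has full support, $\mathbb Ee^{b_1|u|}<\infty$ for some $b_1>0$. For $c$ in the support of $\nu$,
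$$f_\zeta k_\xi\le K(1+|u|)^{p+2},\qquad\Big|\log\frac{f_\zeta k_\xi}{f_{\zeta'}k_{\xi'}}\Big|\le K(1+|u|+|u'|)\,|u-u'|\,(1+|w|^2).\tag{8}$$
For the probit factor this uses $|(\log\Phi)'(x)|\le1+|x|$.

Fix $\varepsilon>0$. For each of the blocks $\theta,\psi,\zeta$, cut the shell $j-1\le|u|<j$ by a grid of mesh $\varepsilon/(Kj)$. This gives countably many *cells* with three properties:

* On a product of cells, $\log(f_\zeta k_\xi)$ varies by at most $\varepsilon(1+|w|^2)$.
* On a $\zeta$-cell, $\log f_\zeta$ varies by at most $\varepsilon$.
* The number of cells meeting $\{|u|\le x\}$ grows polynomially in $x$.

Refining by a finite partition preserves these properties.

The *pattern* $g=(g_1,\dots,g_n)$ lists the product cells of the subjects' parameters, and its *type* is the vector of cell counts. For the covariate posterior we use $\zeta$-cells only. We work on the event $\mathbb P_n(1+|W|^2)\le K_0:=2+P_0|W|^2$, whose probability tends to one.

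**Lemma A.1.** *There is a deterministic set $\mathcal T_n$ of types, with $\log|\mathcal T_n|=o(n)$, such that the type of $g$ lies in $\mathcal T_n$ whp. Each type in $\mathcal T_n$ occupies at most $2n/\log^2n$ cells. The same holds for the covariate posterior.*

*Proof.* Allocating everyone to one atom in a fixed compact set shows that $\mathcal Z_n\ge e^{-Kn}$.

Let $S$ be the sum of the coordinate norms of the distinct outer and inner atoms in use. Given the allocation, these are at most $2n$ independent variables, so $\mathbb Ee^{b_1S}\le e^{Kn}$. By (8), when $S>n\log^2n$ and $n$ is large, the likelihood is at most $\{K(1+S)\}^{(p+2)n}\le e^{b_1S/2}$. The posterior probability of $S>n\log^2n$ is therefore at most $\exp(Kn-b_1n\log^2n/2)$.

Suppose $S\le n\log^2n$. At most $n/\log^2n$ inner atoms in use have norm above $\log^4n$, and each accounts for one product cell. The other inner atoms lie in at most $(\log n)^K$ inner cells. At most $n^{1-\delta}\log^2n$ outer atoms have norm above $n^\delta$, and for small $\delta$ the others lie in $O(\sqrt n)$ outer cells. So at most $2n/\log^2n$ product cells are occupied.

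All these cells belong to a deterministic list of $n^K$ cells. This leaves $\exp\{O(n/\log n)\}$ types. The same proof applies with $W$ deleted. ∎

The next lemma passes between sample and population averages with no smoothness or entropy condition. Its proof combines the method of types (Csiszár, 1998) with a change of measure of the kind used in PAC-Bayesian bounds (McAllester, 1999).

**Lemma A.2.** *Let $F_n(G,o)$ be measurable and let $\eta>0$.*

*(a) If the $F_n$ are uniformly bounded, then $|\mathbb P_nF_n(G,\cdot)-P_0F_n(G,\cdot)|\le\eta$ whp.*

*(b) If $F_n>0$, then $\mathbb P_n\log F_n(G,\cdot)\le\log P_0F_n(G,\cdot)+\eta$ whp.*

*Both statements hold for the covariate posterior and functions of $(G,c)$.*

*Proof.* Let $E_n$ be the event that the inequality fails. For each fixed $G$, Hoeffding's inequality in (a) and Markov's inequality in (b) give $P_0^n(E_n)\le2e^{-c_0n}$, with $c_0>0$ independent of $G$.

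Choose cells with $\varepsilon K_0<c_0$. Given $g$, the likelihood varies by a factor of at most $e^{\varepsilon K_0n}$. The conditional posterior of $G$ given $g$ is thus at most $e^{\varepsilon K_0n}$ times its conditional prior. That conditional prior depends only on the type of $g$, because the $g_i$ are independent and identically distributed given $G$. Hence
$$\Pi(E_n,\ \text{type}\in\mathcal T_n\mid O_{1:n})\le e^{\varepsilon K_0n}\sum_{t\in\mathcal T_n}\Pi\{G:(G,O_{1:n})\in E_n\mid\text{type}=t\}.$$
By Fubini's theorem, the right side has expectation at most $2e^{(\varepsilon K_0-c_0)n+o(n)}$. Lemma A.1 completes the proof. ∎

### A.2 The conditional marginal likelihood

**Lemma A.3.** *Let $\eta>0$ and take sufficiently fine cells. Attach to each $\zeta$-cell $a$ a density $h^a(w\mid c)$ from a fixed finite list. In the standard order, the list must consist of a single kernel. In the reversed order, it may contain any finite mixtures of kernels. Let $\mathcal G_n$ be a set of $\zeta$-cell patterns, possibly depending on $C_{1:n}$, whose covariate posterior probability tends to one in probability. Then, with probability tending to one,*
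$$\mathcal Z_n\ge e^{-\eta n}\,\mathcal Z_n^C\inf_{g\in\mathcal G_n}\prod_ih^{g_i}(W_i\mid C_i).$$

*Proof.* By Lemma A.1, we may keep only patterns occupying $N\le2n/\log^2n$ cells and still retain half of the covariate posterior mass. Fix such a pattern $g$, with counts $n_a$, and let $G_0(a)$ be the base measure of cell $a$.

**Step 1: Merge the atoms within each cell.** The $n!/\prod_an_a!$ rearrangements of $g$ are equally likely under the prior, and each hits all $N$ cells. A union bound over the choice of one subject per cell shows that all these cells are hit with probability at most $n^N\prod_aG_0(a)$. Thus
$$\Pi(g)\le n^N\prod_aG_0(a)\,\prod_an_a!\big/n!.$$
Let $\mathcal E_g$ be the event that the pattern is $g$ and that subjects in the same cell share a covariate atom. In the standard order, require also a single outer cluster. By (7), $\Pi(\mathcal E_g)\ge n^{-KN}\Pi(g)$.

**Step 2: Choose the local models.** Given $\mathcal E_g$, and independently of the $\zeta_j$, all $N$ local models exceed $e^{-\varepsilon(1+|w|^2)}h^a$ with probability at least $e^{-KN}$. In the standard order, by (8), it suffices that one $\theta$ and $N$ values of $\psi$ lie in fixed neighborhoods. In the reversed order, it suffices that the first few weights and atoms of each inner process lie in fixed neighborhoods. If the inner concentration is common and random, condition on it and apply Jensen's inequality.

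**Step 3: Sum over patterns.** The covariate likelihood varies by a factor of at most $e^{\varepsilon n}$ given $g$. Sum over the disjoint events $\mathcal E_g$ and use $N\log n=o(n)$. This gives the claim with the factor $\exp\{-\varepsilon(1+K_0)n-o(n)\}$. ∎

### A.3 The fitted covariate density

Put $b(x)=b_0+n_0(x-\mu_0)^2/2$ and $I(\zeta)=\sum_lb(\mu_l)\sigma_l^{-2}$. The base density of $(\mu_l,\sigma_l^{-2})_l$ is proportional to $e^{-I(\zeta)}\prod_l\sigma_l^{1-2a_0}$. Fix $0<\eta\le1/2$ and define
$$X_j=(1-\eta)I(\zeta_j),\qquad T=\sum_j(X_j+\log\omega_j)_+.$$
Under the prior, $\mathbb Ee^T\le\mathbb E\prod_j(1+\omega_j\mathbb Ee^{X_1})\le\exp(\mathbb Ee^{X_1})<\infty$.

Call atom $j$ *narrow* if $\eta X_j>\max\{\log(1/\omega_j),2\log n\}$. Then
$$(1-\eta)^2\sum_{j\text{ narrow}}I(\zeta_j)\le T.\tag{9}$$
Finally, set $a_j(c)=\omega_jf_{\zeta_j}(c)$ and
$$U(c)=n^\kappa+\Big(\sum_{j\text{ narrow}}a_j(c)^s\Big)^{1/s},\qquad f_G^\delta(c)=\sum_ja_j(c)\,1\{|c-\mu_j|_\infty>\delta\},$$
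where $\mu_j$ is the mean vector of atom $j$.

**Lemma A.4.** *The following hold whp.*

*(a) $\mathbb P_n\log f_G+\mathbb P_n\log q_G-T/n\ge n^{-1}\log\mathcal Z_n-\eta$.*

*(b) The atoms that are not narrow contribute at most $(\log n)^p$ to $f_G(c)$, for all $c$. In particular, $f_G\le U$.*

*(c) $\mathbb P_n\log(U/f_G)+T/(2n)\le K+\Delta$, where $K$ does not depend on $q_0$.*

*(d) For each fixed $\delta>0$, $\int(f_G^\delta/n^\kappa)^s\,d\nu\le o(1)$.*

*Parts (b)–(d) also hold for the covariate posterior, with $\Delta$ replaced by $0$.*

*Proof.* (a) The inequality fails with posterior probability at most $e^{-\eta n}\mathbb Ee^T$.

(b) We have $a_j\le K\omega_jX_j^{p/2}$. Atoms with $\eta X_j\le2\log n$ therefore contribute $O\{(\log n)^{p/2}\}$. Every other atom that is not narrow has $\omega_j\le e^{-\eta X_j}$. At most $n$ of these are occupied, and together the occupied ones contribute $o(1)$. The unoccupied $\zeta_j$ keep their base distribution, independently of the weights. Hence the sum of $\omega_jX_j^{p/2}$ over unoccupied atoms has bounded posterior expectation.

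(c) **Step 1: An upper bound.** Tile $\mathbb R^p$ by boxes with sides $\sigma_1,\dots,\sigma_p$. Assumption 1(ii), Gaussian decay and the identity $ps-d=2(1-s)$ give
$$\int f_\zeta^s\,d\nu\le K\Big(\prod_l\sigma_l^{-2/p}\Big)^{1-s}\le KI(\zeta)^{1-s}.\tag{10}$$
By Hölder's inequality and (9),
$$\int U^s\,d\nu\le n^{1-s}+K\sum_{j\text{ narrow}}\omega_j^sI(\zeta_j)^{1-s}\le K(n+T)^{1-s}.$$
Lemma A.2(b) now gives, whp,
$$\mathbb P_n\log U\le\kappa\log(n+T)+K.\tag{11}$$

**Step 2: A matching lower bound.** Take $h=n^{-1/(d+2)}$, and partition the subjects according to a cover by $N\le A_0h^{-d}$ cubes of side $h$. By (7), this partition has prior probability at least $n^{-KN}N^{-n}$. Require each atom to have its mean in the corresponding cube and all $\sigma_l\in[h,2h]$. This has probability at least $e^{-KNh^{-2}}\ge e^{-Kn}$, and it gives every subject a covariate likelihood of at least $h^{-p}/K$. Since $h^{-(p-d)}=n^\kappa$,
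$$n^{-1}\log\mathcal Z_n^C\ge\kappa\log n-K.$$

**Step 3: Combine the bounds.** Apply Lemma A.3 with a kernel $k$ such that $P_0\log(q_0/k)\le\Delta+1$. By Lemma A.2(b), also $\mathbb P_n\log(q_G/q_0)\le1$ whp. Part (a) and the law of large numbers then give
$$\mathbb P_n\log f_G-T/n\ge\kappa\log n-K-\Delta.$$
Subtract this from (11) and use $\kappa\log(1+x)\le K+x/2$. None of the resulting constants depends on $q_0$. For the covariate posterior, delete the terms involving $W$.

(d) Let $\bar\sigma=\max_l\sigma_l$. On $\{|c-\mu|_\infty>\delta\}$ we have $f_\zeta\le2^{p/2}e^{-\delta^2/(4\bar\sigma^2)}f_{(\mu,\sqrt2\sigma)}$. Also $\prod_l\sigma_l^{-2/p}\le K\bar\sigma^{-2/p}I(\zeta)^{1-1/p}$. By the first inequality in (10), the integral of $f_\zeta^s$ over that set is at most $K_\delta I(\zeta)^{(1-s)(1-1/p)}$.

Narrow atoms have $I(\zeta_j)>\log n$. Hölder's inequality and (b) therefore yield
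$$\int(f_G^\delta)^s\,d\nu\le(\log n)^{ps}+K_\delta T^{1-s}(\log n)^{-(1-s)/p}.$$
This is $o(n^{\kappa s})$, because $T\le Kn$ by (c) and $\kappa s=1-s$. ∎

## B Proof of Theorem 3.1

(a) Take $\eta=1/2$ in Section A.3. For a nonincreasing nonnegative sequence, Stechkin's inequality reads
$$\sum_{j>L}x_j\le x_L^{1-s}\sum_jx_j^s\le L^{-\kappa}\Big(\sum_jx_j^s\Big)^{1/s}.\tag{12}$$
Apply it to the narrow atoms and use Lemma A.4(b). Whp, $f_G\tau_L\le L^{-\kappa}U$ and $f_G\le U$. Since $0\le\tau_L\le1$,
$$\log(U/f_G)\ge\log_+(L^\kappa\tau_L)\ge\tau_L\log(L^\kappa\tau_L)\ge\kappa\tau_L\log L-1.$$
Lemma A.4(c) now bounds $\mathbb P_n\tau_L$. Lemma A.2(a), with tolerance $1/(\kappa\log L)$, transfers the bound to $\nu$.

(b) Choose $L$ so that the bound in (a) is at most $1/4$. On a set of $\nu$-measure at least $1/2$, some kernel then has weight at least $1/(2L)$. Under one kernel, $M$ given $C=c$ is a mixture of two normals. So on this set the fitted law of $M$ dominates $(4L)^{-1}\mathcal N(m_0,\sigma^2)$, for some $m_0$ and $\sigma$.

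Put $\sigma_0=1/(32LB)$. If $\sigma\le\sigma_0$, the interval $[m_0-\sigma,m_0+\sigma]$ has fitted probability at least $1/(8L)$ and true probability at most $1/(16L)$. If $\sigma>\sigma_0$, the complement of $[-B,B]$ has fitted probability at least $\Phi(-B/\sigma_0)/(2L)$ and true probability zero. In both cases the $L_1$ distance is bounded below. ∎

## C Proof of Theorem 3.2

Here $d=0$, $s=2/(p+2)$ and $\kappa=p/2$. Write $\mathrm{pen}(\pi)=s^{-1}\log\sum_j\pi_j^s$ and $\bar\pi_j=\pi_j^s/\sum_l\pi_l^s$, so that $\bar\pi_j^{1/s}=\pi_je^{-\mathrm{pen}(\pi)}$. Define
$$\gamma(c)=(2\pi p)^{-p/2}\prod_lb(c_l)^{-1/2},\qquad \Gamma_n=\sum_c\nu(c)\log\Big[\nu(c)\gamma(c)\Big\{\frac{np\,\nu(c)}{2e}\Big\}^{p/2}\Big].$$
The arithmetic–geometric mean inequality gives $\sup f_\zeta\le\gamma(\mu)I(\zeta)^{p/2}$.

**Step 1: Lower bound on the marginal likelihood.** For each support point $c$, choose a finite mixture that nearly minimizes $\mathcal R_c$. Give each of its components a separate outer cluster. Require the first inner atom of that cluster to have total weight close to $\nu(c)\bar\pi_j$ and a kernel close to the chosen one. These requirements have a fixed positive prior probability.

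Require also that, for all $l$,
$$|\mu_l-c_l|\le1/n,\qquad\Big|\sigma_l^{-2}-\frac{n\nu(c)\bar\pi_j}{2b(c_l)}\Big|\le1.$$
Then $I(\zeta)=np\,\nu(c)\bar\pi_j/2+O(1)$. Over all the components, these further requirements have probability $\exp\{-np/2+O(\log n)\}$. Moreover,
$$\nu(c)\bar\pi_jf_\zeta(c)=\{1+o(1)\}\,\nu(c)\gamma(c)\{np\,\nu(c)/2\}^{p/2}\,\pi_je^{-\mathrm{pen}(\pi)}.$$
By (8) and the law of large numbers, with probability tending to one,
$$n^{-1}\log\mathcal Z_n\ge\Gamma_n+\mathbb P_n\log q_0-\sum_c\nu(c)\inf\mathcal R_c-\eta.\tag{13}$$

**Step 2: Upper bound on the covariate likelihood.** Choose $\delta$ so that the $\delta$-neighborhoods of the support points are disjoint and $\gamma\le e^\eta\gamma(c)$ on the neighborhood of $c$. Let $\mathcal A_c$ be the finite set of narrow atoms with mean in that neighborhood.

By Lemma A.4(c), $f_G(c)\ge n^\kappa/K$ whp. By parts (b) and (d), the atoms outside $\mathcal A_c$ contribute only $o(n^\kappa)$. Let $\pi^c$ be the weights $a_j(c)$, $j\in\mathcal A_c$, normalized to sum to one, and let $q^c$ be the corresponding mixture. Then $\|q_G(\cdot\mid c)-q^c\|=o(1)$. Also $\mathrm{pen}(\pi^c)\le\log\{U(c)/f_G(c)\}+o(1)$, which is bounded.

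Put $\Omega_c=\sum_{\mathcal A_c}\omega_j$ and $t_c=n^{-1}\sum_{\mathcal A_c}I(\zeta_j)$. Hölder's inequality gives
$$\log f_G(c)+\mathrm{pen}(\pi^c)=s^{-1}\log\sum_{\mathcal A_c}a_j(c)^s+o(1)\le\log\{\gamma(c)\Omega_c(nt_c)^{p/2}\}+2\eta.$$
We have $\sum_c\Omega_c\le1$, and $T/n\ge(1-\eta)^2\sum_ct_c$ by (9). Average the display over the sample and subtract $T/n$. The resulting bound is largest at $\Omega_c=\mathbb P_n(C=c)$ and $t_c=p\,\mathbb P_n(C=c)/\{2(1-\eta)^2\}$. Therefore, whp,
$$\mathbb P_n\log f_G-T/n\le\Gamma_n-\sum_c\nu(c)\,\mathrm{pen}(\pi^c)+K\eta,\tag{14}$$
with $K$ independent of $\eta$.

**Step 3: Upper bound on the conditional likelihood.** Fix a kernel $k_0$ and set $\tilde q^c=(1-\eta)q^c+\eta k_0$. This raises the penalty by at most $\eta^s/s$.

For $x,y>0$ we have $\log y\le[\log y]_x+\log(1+e^{-x}y)$. The two parts of Lemma A.2 give, whp,
$$\mathbb P_n\log(q_G/q_0)\le P_0[\log(q_G/q_0)]_x+e^{-x}+2\eta.$$
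The map $y\mapsto[\log y]_x$ is $e^x$-Lipschitz, so replacing $q_G$ by $q^c$ on the right costs $o(1)$. Replacing $q^c$ by $\tilde q^c$ costs at most $2\eta$. Removing the clipping then costs at most $P_0\{\log(q_0/(\eta k_0))-x\}_+$, which tends to zero as $x\to\infty$. For large fixed $x$ we obtain
$$\mathbb P_n\log(q_G/q_0)\le-\sum_c\nu(c)\,\mathrm{KL}\{q_0(\cdot\mid c)\,\|\,\tilde q^c\}+5\eta.\tag{15}$$

Insert (13)–(15) into Lemma A.4(a). Whp, $\sum_c\nu(c)\{\mathcal R_c(\tilde q^c)-\inf\mathcal R_c\}\le K\eta^s$. Every summand is nonnegative, and $\|q_G(\cdot\mid c)-\tilde q^c\|\le3\eta$. Since $\eta$ is arbitrary, (a) follows.

**Step 4: Proof of (b).** By (a), the lower bound in (b) holds unless some minimizing sequence of mixtures $q=\sum_j\pi_jk_{\xi_j}$ converges in $L_1$ to $q_0=q_0(\cdot\mid c)$. Consider such a sequence, and put $\hat\pi_j=\int q_0\pi_jk_{\xi_j}/q$. Then $\sum_j|\hat\pi_j-\pi_j|\le\|q_0-q\|\to0$.

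The expression (3) is unchanged when all the weights are multiplied by a constant. Along the path $\pi_je^{tx_j}$, with $|x_j|\le1$, its derivative at $t=0$ is $\sum_jx_j(\bar\pi_j-\hat\pi_j)$, and its second derivative is at most one. Optimizing over $x$ and $t$ gives
$$\Big(\sum_j|\bar\pi_j-\hat\pi_j|\Big)^2\le2(\mathcal R_c-\inf\mathcal R_c)\to0.$$
Hence $\sum_j|\pi_j-\bar\pi_j|\to0$.

Since $\inf\mathcal R_c\le\Delta_c$, the sums $\sum_j\pi_j^s$ converge along a subsequence to some $\Sigma\in[1,e^{s\Delta_c}]$. By (12), the ordered weights converge in $\ell_1$ along a further subsequence. Their limit satisfies $\pi_j=\pi_j^s/\Sigma$. Its nonzero entries therefore all equal $1/L$ for some integer $L$, and $L^{1-s}=\Sigma$. This gives $L\le e^{2\Delta_c/p}$, and $q_0$ is the limit of the equally weighted mixtures of the $L$ leading kernels. ∎

## D Proof of Theorem 4.1

Write $y'=2y-1$ and $z'=2z-1$. The density
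$$k_*(w)=\tfrac14\phi(v-z)\phi(m)(1+y'z'/8)$$
is a kernel, with $\mathrm{NIE}(k_*)=0$ and $\mathrm{NDE}(k_*)=1/8$. Expanding (5) gives
$$\frac{q_0}{k_*}-1=\frac{\tfrac12(y'+z')\sin\lambda m-\tfrac18y'z'\cos2\lambda m}{1+y'z'/8},\qquad 0<q_0\le2k_*.\tag{16}$$
In particular, $\Delta\le\log2$ for every $\lambda$.

**Step 1: A few kernels cannot follow the oscillation.** Fix $c$. Put $\gamma_j=\{\pi_j(c)k_{\xi_j}k_*\}^{1/2}$ for the $L$ largest weights, and let $\Gamma=(\sum_j\gamma_j^2)^{1/2}$.

For fixed $(y,v,z)$, each $\gamma_j$ is log-concave in $m$, so its upper level sets are intervals. Consequently, for $t>0$,
$$\int|\gamma_j(m+t)-\gamma_j(m)|\,dm=2\int_0^\infty\min\big(t,|\{\gamma_j>x\}|\big)\,dx\le2\Big(t\int\gamma_j^2\,dm\Big)^{1/2}.$$
The inequality holds because the middle integral equals the integral of $\gamma_j$ over an interval of length $t$.

In terms of the $(y,v,z)$-marginals, $\int\gamma_j^2\,dm\le\pi_jk_{\xi_j}(y,v,z)k_*(y,v,z)$. Integrate over $(y,v,z)$ using the Cauchy–Schwarz inequality, and sum over $j$. Since $\sum_j\sqrt{\pi_j}\le\sqrt L$, translating $\Gamma$ by $t$ in $m$ changes it by at most $2\sqrt{tL}$ in $L_1$.

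A translation by half a period reverses the sign of each wave in (16), and both coefficients are at most one in absolute value. Hence $|\int(q_0/k_*-1)\Gamma\,dw|\le4\sqrt{L/\lambda}$. The Cauchy–Schwarz inequality also gives $\|\sqrt{q_Gk_*}-\Gamma\|\le\sqrt{\tau_L}$. Since $|q_0/k_*-1|\le1$,
$$\int q_0\sqrt{q_G/k_*}\,dw\le\int\sqrt{q_Gk_*}\,dw+\sqrt{\tau_L}+4\sqrt{L/\lambda}.\tag{17}$$

**Step 2: The posterior is close to $k_*$.** Let $\delta>0$. Lemma A.3 and (6) give $\mathbb P_n\log(q_G/k_*)\ge-\delta$ whp. Lemma A.2(b) then gives $P_0\sqrt{q_G/k_*}\ge1-2\delta$. Combining this with (17) and Theorem 3.1(a), whp
$$\iint\sqrt{q_Gk_*}\,dw\,d\nu\ge1-2\delta-\Big(\frac{H+\log2}{\kappa\log L}\Big)^{1/2}-4\sqrt{L/\lambda}.$$
The constant $H$ does not depend on $\lambda$. Choose $\delta$ small, then $L$ large, and then $\lambda_0$ large. For every $\lambda\ge\lambda_0$, this makes $\int\|q_G(\cdot\mid c)-k_*\|\,d\nu$ as small as we wish whp. Part (a) follows from Lemma F.1(a) and Markov's inequality, since the effects are bounded.

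**Step 3: Most corrections are small.** Let $0<\varepsilon<1/2$. By Step 2, Lemma F.1 and $q_0\le2k_*$, we can choose $\lambda_0$ so that whp
$$P_0\big(|\mathrm{NIE}\{q_G(\cdot\mid C)\}|+|D\{q_G(\cdot\mid C);W\}|>\varepsilon\big)\le\varepsilon/2.$$
By Lemma A.2(a), at most $\varepsilon n$ subjects fall in this event. Their total Dirichlet weight is at most $2\varepsilon$ whp. Thus $|\tilde\chi_a|\le\varepsilon+2\varepsilon(1+A)$ for all $a\le A$, which proves (b).

**Step 4: The unclipped correction.** Write $\tilde\chi_\infty=\sum_iB_ix_i$, and let $\bar x$ and $S^2$ be the empirical mean and variance of the $x_i$. Whp, all but a fraction $\varepsilon$ of the $x_i$ lie in $[-\varepsilon,\varepsilon]$. Applying the Cauchy–Schwarz inequality to the empirical covariance of $x_i$ and $1(|x_i|\le\varepsilon)$ gives $|\bar x|\le\varepsilon+S\sqrt{2\varepsilon}$.

Given $G$ and the data, $\tilde\chi_\infty$ has mean $\bar x$ and variance $S^2/(n+1)$. It is a linear image of the uniform law on a simplex, so it is log-concave. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5).

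Put $S_0=3A/\eta$, and choose $\varepsilon$ with $\varepsilon+S_0\sqrt{2\varepsilon}\le1/20$. If $S>S_0$, every interval of length $2A/\sqrt n$ has conditional probability at most $\eta$. If $S\le S_0$, then $|\bar x-\chi_0|\ge1/20$, and Chebyshev's inequality shows that the interval in (c) has conditional probability $O(1/n)$. This proves (c).

**Step 5: Failure of the BvM theorem.** Under (5), $\Lambda$ is independent of $(V_1,V_0)$, and the copula score $\partial\log c_\rho/\partial u_z$ has mean zero given $U_z$. Hence $J_0=J_1=0$. Also $R\le3$, so $|D(q_0;\cdot)|\le8$, and the efficient variance $\sigma^2$ is at most $64$ for every $\lambda$.

The BvM theorem would imply that $\sqrt n(\tilde\chi_\infty-\chi_0)$ converges to $\mathcal N(0,2\sigma^2)$ under the joint law of the data and the draw. This contradicts (c) with $A=30$ and $\eta=1/2$. ∎

## E Proof of Theorem 5.1

**Step 1: Subjects lie near their covariate atoms.** Fix $\delta>0$ and work under the covariate posterior. Since $U\ge\max(n^\kappa,f_G)$, Lemma A.4(c) shows that at most a fraction $K/x$ of the subjects have $f_G(C_i)<e^{-x}n^\kappa$. By Lemmas A.4(d) and A.2(a), $f_G^\delta(C_i)/n^\kappa$ is arbitrarily small outside an arbitrarily small fraction of the subjects. Hence $\mathbb P_n(f_G^\delta/f_G)\to0$ in posterior probability.

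Given $G$ and $C_{1:n}$, this quantity is the expected fraction of subjects lying farther than $\delta$ from the mean of their atom. That fraction therefore also tends to zero.

**Step 2: Local approximations.** Fix $0<\varepsilon<1/2$ and a kernel $k_0$. The function $\ell=|\log q_0|+|\log k_0|+\log(1/\varepsilon)$ is integrable. Choose a compact subrectangle of the rectangle in Assumption 3 such that the corresponding set $\mathcal W$ of values of $w$ satisfies $P_0\{\ell\,1(W\notin\mathcal W)\}\le\varepsilon$. Choose $\varepsilon'>0$ so that, with probability tending to one, any $\varepsilon'n$ subjects contribute at most $2\varepsilon n$ to $\sum_i\ell(O_i)$.

By uniform continuity, there is $\delta>0$ such that $q_0(w\mid c)\le e^\varepsilon q_0(w\mid c')$ for $w\in\mathcal W$ and support points with $|c-c'|_\infty\le3\delta$. Tile $\mathbb R^p$ by cubes of side $\delta$. For each of the finitely many cubes within distance $\delta$ of the support, choose a support point $c'$ within that distance. Choose also a finite mixture of kernels $h$ such that
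$$h\ge e^{-3\varepsilon}q_0(\cdot\mid c')\ \text{ on }\mathcal W,\qquad h\ge\varepsilon k_0\ \text{ everywhere}.$$
To construct $h$, extend $q_0(\cdot\mid c')$ from $\mathcal W$ to a nonnegative, continuous, compactly supported function of mass at most $1+\varepsilon/4$. Approximate it uniformly by Gaussian convolution and Riemann sums. Kernels with zero slopes realize these sums, with the two Bernoulli probabilities taken close to zero or one. Finally, normalize and mix in $k_0$ with weight $\varepsilon$. To the union of the remaining cubes, attach $k_0$.

**Step 3: Consistency.** Refine the $\zeta$-cells according to which of these finitely many sets contains $\mu$, and attach the corresponding $h$ to each cell. Let $\mathcal G_n$ contain the patterns in which all but $\varepsilon'n$ subjects lie within $\delta$ of the cube of their cell. By Step 1, Lemma A.3 applies to $\mathcal G_n$.

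A subject who lies within $\delta$ of that cube and has $W_i\in\mathcal W$ satisfies $\log(h^{g_i}/q_0)\ge-4\varepsilon$. Every subject satisfies $\log(h^{g_i}/q_0)\ge-\ell$. Lemma A.3 and (6) therefore give $\mathbb P_n\log(q_G/q_0)\ge-10\varepsilon$ whp. Lemma A.2(b), applied to $\sqrt{q_G/q_0}$, now yields
$$\iint\sqrt{q_Gq_0}\,dw\,d\nu\ge e^{-6\varepsilon}\qquad\text{whp}.$$
This proves $L_1$ consistency.

Lemma F.1(a) and dominated convergence along subsequences give consistency of the conditional effects in $L_1(\nu)$. For $\tilde\chi_0$, apply Lemma A.2(a) and note that its variance given $G$ and the data is at most $1/(n+1)$. ∎

## F Supplementary Lemma

**Lemma F.1.** *Let $q$ run through a sequence of positive densities converging in $L_1$ to a density $q_\infty$.*

*(a) If $q_\infty$ is positive for $(m,v)$ in a rectangle and zero elsewhere, then $\mathrm{NIE}(q)\to\mathrm{NIE}(q_\infty)$ and $\mathrm{NDE}(q)\to\mathrm{NDE}(q_\infty)$.*

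*(b) If $q_\infty=k_*$, then $D(q;\cdot)\to0$ in $k_*$-probability.*

*Proof.* It suffices to argue along subsequences on which $q$ and all its marginals converge almost everywhere. The functions $F_z$ converge uniformly.

(a) The density of $(M^*,V_1,V_0)$ is
$$q(m,v_0\mid Z=0)\,q(v_1\mid Z=1)\,c_\rho\{F_1(v_1),F_0(v_0)\}.$$
It converges almost everywhere on the support of the limiting density, and hence in $L_1$ by Scheffé's lemma. The bounded function $r$ converges almost everywhere on the rectangle. Thus $\mathbb E\Lambda$ converges, and so do the two arm means.

(b) Under $k_*$ the function $r$ is constant, so the same argument gives $\mathbb E\Lambda^2\to0$. The numerator and denominator of $R$ both converge in $L_1$ to $\phi(m)\phi(v-1)$. Hence $y-\bar r-R(y-r)\to0$ in probability.

Each conditional expectation of $\Lambda$ in (4) is a ratio. Its numerator has $L_1$ norm at most $\mathbb E|\Lambda|$, and its denominator converges in $L_1$ to a positive density. These terms therefore tend to zero in probability.

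It remains to treat $J_z$. With $N_z=\Phi^{-1}(U_z)$,
$$\frac{\partial\log c_\rho}{\partial u_z}=\frac{\rho(N_{1-z}-\rho N_z)}{(1-\rho^2)\phi(N_z)},\qquad|1(v\le V_z)-U_z|\le\frac{\min(U_z,1-U_z)}{\min\{F_z(v),1-F_z(v)\}}.$$
The Mills ratio $\min(U_z,1-U_z)/\phi(N_z)$ is bounded. By the Cauchy–Schwarz inequality,
$$|J_z(v)|\le\frac{K(\mathbb E\Lambda^2)^{1/2}}{\min\{F_z(v),1-F_z(v)\}}\to0$$
for every $v$. Since $q(Z=1)\to1/2$, the proof is complete. ∎
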